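# Limits of Computing the Damage of Quantized Stealthy Attacks against Sampled-data Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—An operator who tolerates an output deviation $\epsilon$ needs to know how far an undetected attacker can move the state. We ask whether this worst-case damage, measured at the sampling instants, can be computed when the attack is quantized with width $d$. We consider stable, minimum phase, single-input single-output plants with rational discrete-time data $(A,B,C)$ and $CB\neq0$. Suppose that $\epsilon/(|CB|d)$ lies strictly between the integers $N\geq1$ and $N+1$. We show that the damage can be computed within every factor above $1+1/N$, and that no algorithm computes it within a factor below $1+1/N$. For real-valued attacks, any accuracy is attainable. We deduce that for stable plants with two inputs, two outputs, and one unstable zero, it is undecidable whether a quantized $\epsilon$-stealthy attack can make the state diverge.

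## I. Introduction

When control inputs travel over a network, an intruder may alter them in ways that the sensors hardly register. Risk assessment for such systems starts from two questions: can an undetected attack make the state diverge, and if not, how large can the state become?

For linear plants and real-valued attacks, both questions are well understood. Divergence is governed by the zeros of the plant [2], [3], and the worst stealthy attack can be found by convex optimization [4], [5].

Kimura and Ishii [1] observed that an attack on a quantized channel must itself be quantized. For non-minimum phase plants, they constructed quantized zero dynamics attacks with output error close to $|CB|d$, the effect of one quantization step. They left minimum phase plants for future work. For those plants every stealthy attack is bounded, and quantization can lower the worst-case damage. We ask whether the operator can compute by how much.

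Several related problems are undecidable. They include reachability for linear systems whose input set is a finite union of affine subspaces [6], termination of integer linear-constraint loops with an irrational coefficient [7], and properties of self-affine sets [8], [9]. For probabilistic automata, even approximation is impossible [10]. These constructions use unbounded inputs, irrational data, or switching among several matrices. Here we have one stable rational matrix, one integer input, and one symmetric bound on the output.

For stable, minimum phase, single-input single-output (SISO) plants with rational data, we show that the limit of approximation is exactly $1+1/N$ whenever $1\le N<\epsilon/(|CB|d)<N+1$. The algorithm divides an attack among $N+1$ coupled dynamic quantizers. The matching impossibility result uses a plant that accepts a sustained input of $N+1$ steps only after the attacker has entered a halting computation. To our knowledge, neither bound was known. We also show that with two inputs and two outputs, the existence of a diverging stealthy attack is undecidable.

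Section II formulates the problem. Section III expresses halting through two linear inequalities. Section IV contains the main results, Section V gives an example, and Section VI concludes.

**Notation**: A matrix is Schur if its eigenvalues lie in the open unit disc. The Euclidean norm is $\|\cdot\|$. Attack signals are zero at negative times.

## II. Problem formulation

### A. Sampled-data system under quantized attacks

We use the model of [1]. A stable SISO plant $(A_c,B_c,C)$ is driven through a zero-order hold and sampled with period $T$. The attacker adds $b[k]\in d\mathbb Z$ to the feedforward input. By linearity, the deviations of the sampled state and output from their attack-free values obey
$$x[k+1]=Ax[k]+Bb[k],\qquad y[k]=Cx[k],\qquad x[0]=0,\tag{1}$$
where $A=e^{A_cT}$ and $B=\int_0^Te^{A_ct}dt\,B_c$. Except in Section IV-C, we impose the following.

**Assumption 1**: The data $A,B,C,d,\epsilon$ are rational, $CB\ne0$, and both $A$ and $A_z:=A-BCA/(CB)$ are Schur.

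The condition on $A_z$ says that (1) is minimum phase.

### B. Damage of stealthy attacks

An attack is *$\epsilon$-stealthy* if $|y[k]|\le\epsilon$ for all $k$. The *damage* is
$$\Gamma(\epsilon):=\sup\{\|x[k]\|:\ k\ge0,\ b\text{ is quantized and }\epsilon\text{-stealthy}\}.$$
Thus the disruptive condition of [1], imposed at sampling instants with a constant level $H$, can be met stealthily if $H<\Gamma$ and cannot be met if $H>\Gamma$.

An algorithm computes $\Gamma$ *within the factor $\kappa$* if it always returns a rational $\hat\Gamma$ with $\hat\Gamma\le\Gamma\le\kappa\hat\Gamma$. Its running time is not restricted.

*Problem*: Given the ratio $\rho:=\epsilon/(|CB|d)$, find the factors within which $\Gamma$ can be computed.

If $\rho<1$, the first nonzero input is detected, so $\Gamma=0$. We study $\rho>1$. Replacing $B$ by $dB$ and $C$ by $C/(CBd)$, we normalize
$$d=1,\qquad CB=1,\qquad \epsilon=\rho .$$

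### C. Real-valued attacks

Inverting (1) gives
$$x[k+1]=A_zx[k]+By[k+1],\qquad b[k]=y[k+1]-CAx[k].\tag{2}$$
Without quantization, the attacker can choose $y$ freely. The damage is then $\rho\max_{\|u\|=1}\sum_{j\geq0}|u^\top A_z^jB|$. A geometric bound on the powers of a rational Schur matrix can be computed by finding one power of norm less than one. Hence this damage can be computed to any accuracy by truncating the sum.

In the same way, (2) gives a computable integer $M$ such that every $\rho$-stealthy attack satisfies $|b[k]|\le M$.

## III. Halting as a pair of inequalities

### A. Register machines

A register machine has finitely many registers holding nonnegative integers, and finitely many instructions. Each instruction increments a register and jumps, or branches on whether a register is zero and decrements it if it is not, or halts. There is a register machine for which halting from a given initial configuration is undecidable [11]. We fix one and encode it arithmetically, following Minsky [11] and Conway [12].

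Assign distinct primes larger than $3$ to the instructions and registers, and let $m$ be their product. A configuration is coded by the product of the prime of the current instruction, the register primes raised to the register contents, and any power of $3$.

Call an integer $n\geq0$ *active* if exactly one instruction prime divides it and that instruction is not a halt. Otherwise call $n$ *terminal*; in particular, $0$ is terminal. For active $n$, executing the instruction gives an integer
$$\phi(n)=r(n)\,n .$$
The rational number $r(n)$ exchanges the instruction prime and updates the register. We include in it a fixed power of $3$, so that $r(n)>1$.

Both $r(n)$ and the property of being active depend only on $n$ modulo $m$, and $r(n)m$ is an integer. It follows that each integer has at most $m$ preimages under $\phi$. The machine halts from a code $n_0$ if and only if the increasing orbit $n_0,\phi(n_0),\ldots$ reaches a terminal integer.

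### B. Two weighted sums

Fix an integer $N\geq1$, and put $\alpha=1/(8mN)$ and $\tau=\alpha^{n_0}$. Define positive weights by
$$\begin{aligned}&f_n=g_n=\alpha^n-\alpha^{\phi(n)}&&\text{for active }n,\\ &f_n=\alpha^n+\alpha^{n+1},\quad g_n=\alpha^n-\alpha^{n+1}&&\text{for terminal }n.\end{aligned}$$
The sums $F=\sum_nf_n$ and $G=\sum_ng_n$ are less than $2$. They are rational, since each consists of finitely many geometric series.

**Lemma 1**: The machine halts from $n_0$ if and only if there are integers $\xi_n\in[-N,N]$ such that
$$\sum_{n\geq0}\xi_ng_n<\tau<\sum_{n\geq0}\xi_nf_n.\tag{3}$$

*Proof:* If the orbit ends at a terminal $h$, let $\xi$ be its indicator. The two sums telescope to $\tau\mp\alpha^{h+1}$.

Conversely, (3) is equivalent to $|U|<V$, where
$$U=\sum_nu_n\alpha^n,\qquad V=\sum_{n\text{ terminal}}\xi_n\alpha^{n+1},\qquad u_n=\xi_n-\sum_{\phi(n')=n}\xi_{n'}-\mathbf 1_{\{n=n_0\}}.$$
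Since $V>0$, there is a least terminal $h$ with $\xi_h\neq0$. Then $V\le N\alpha^{h+1}/(1-\alpha)<\alpha^h/2$.

The $u_n$ are integers bounded in modulus by $3mN$. If the first nonzero one had index $n\le h$, then
$$|U|\geq\alpha^n\Big(1-\frac{3mN\alpha}{1-\alpha}\Big)>\frac{\alpha^h}{2},$$
which is impossible. Hence $u_n=0$ for $n\le h$. Because $\phi(n')>n'$, these equations determine $\xi_0,\dots,\xi_h$ recursively. The indicator of the orbit satisfies the same equations. Thus $h$ lies on the orbit. ∎

## IV. Computing the damage of quantized attacks

### A. Approximation via splitting of attacks

The optimal dynamic quantizer of Azuma and Sugie [13] rounds the input according to the predicted output. We run $N+1$ such quantizers together, with the sum of their inputs prescribed.

**Lemma 2**: Let $N\geq1$ be an integer and $\rho'=N(\rho+1)/(N+1)$. For each quantized $\rho$-stealthy attack $b$, there are quantized $\rho'$-stealthy attacks $b_0,\dots,b_N$ whose sum is $Nb$. Consequently,
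$$\Gamma(\rho)\le(1+1/N)\,\Gamma(\rho').\tag{4}$$

*Proof:* Suppose that the attacks have been chosen before time $k$, so that their states satisfy $\sum_ix_i[k]=Nx[k]$. Among the integers $b_i[k]$ with sum $Nb[k]$, choose those minimizing the sum of squares of
$$y_i[k+1]=CAx_i[k]+b_i[k].$$
Any two of these outputs differ by at most one. Otherwise, moving one unit from the larger to the smaller would reduce the sum of squares. Each output is therefore within $N/(N+1)$ of their mean, which is $Ny[k+1]/(N+1)$. This gives $|y_i[k+1]|\le\rho'$. Finally, $N\|x[k]\|\le\sum_i\|x_i[k]\|$ gives (4). ∎

Let $\Gamma_K(\rho)$ be the largest final state norm over all integer inputs of length at most $K$ whose outputs stay in $[-\rho,\rho]$. Such an input can be continued with $|y|\le1/2$ by rounding. Hence $\Gamma_K(\rho)\le\Gamma(\rho)$, and $\Gamma_K(\rho)$ is found by a finite search. The next lemma is an instance of the known principle that a margin makes verification possible [14].

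**Lemma 3**: Given rationals $0<\rho'<\rho$ and $\delta>0$, one can compute $K$ such that $\Gamma(\rho')\le\Gamma_K(\rho)+\delta$.

*Proof:* Compute $L$ such that
$$2M\sum_{j\geq L}|CA^jB|\le\rho-\rho',\qquad 2M\sum_{j\geq L}\|A^jB\|\le\delta,$$
and let $K=(2M+1)^L$. A finite initial part of a $\rho'$-stealthy attack defines a walk through the windows $(b[k-L],\dots,b[k-1])$, starting at the zero window. Deleting the cycles of this walk gives an input of length less than $K$.

Every window of the new input occurs in the old one, and the final windows agree. Thus each new output is within $\rho-\rho'$ of an old output, and the final states differ by at most $\delta$. ∎

**Theorem 1**: Let $N\geq1$ be an integer. For plants satisfying Assumption 1 and $\rho>N$, the damage can be computed within every factor larger than $1+1/N$.

*Proof:* The condition $\rho>N$ gives $\rho'<\rho$ in Lemma 2. A single unit pulse shows that $\Gamma_K(\rho)\geq\|B\|$. By Lemmas 2 and 3,
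$$\Gamma_K(\rho)\le\Gamma(\rho)\le\Big(1+\frac1N\Big)\Big(1+\frac{\delta}{\|B\|}\Big)\Gamma_K(\rho).$$
Take $\delta$ small and return a close rational lower bound on $\Gamma_K(\rho)$. ∎

### B. Optimality of the factor

**Theorem 2**: Let $\rho>1$ be rational and not an integer. Let $N=\lfloor\rho\rfloor$, $d=1$, $\epsilon=\rho$, and $\delta,T>0$. There are a controllable pair $(A,B)$, obtained by sampling a stable continuous-time pair with period $T$, and a computable map $n_0\mapsto C$ with the following properties. Each $(A,B,C)$ satisfies Assumption 1 and $CB=1$, and
$$\Gamma\geq N+1\ \text{ if the machine halts from }n_0,\qquad \Gamma\le N+\delta\ \text{ otherwise}.$$
Consequently, for this value of $\rho$, the damage cannot be computed within any factor smaller than $1+1/N$.

The plant works like a lock. An input of size $N+1$ is tolerated only if the past input matches a long pattern. Two such inputs at a prescribed distance require the two inequalities in (3). Once both have occurred, further ones can be applied forever.

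*1) Construction of the plant:* Put $\gamma=N+1-\rho\in(0,1)$. Let $q\geq15$ be one less than a power of two. A maximum-length binary sequence [15] gives a $q$-periodic sequence $\sigma_j\in\{\pm1\}$, $j\in\mathbb Z$, with
$$\sigma_0=1,\qquad\sum_{j=1}^q\sigma_j\sigma_{j+t}=-1\quad\text{if }q\nmid t.\tag{5}$$
Set
$$\nu=1-q^{-2},\qquad\eta=q^{-3},\qquad J=q+2.$$
Throughout, $q$ is sufficiently large. The constants in $O(\cdot)$ depend only on $\rho$, so one value of $q$ serves for all $n_0$. Congruences are modulo $q$.

We define coefficients $\ell_j$ for $j\geq0$. The lags $j\equiv1$ carry the weights of Section III:
$$\ell_{1+3qn}=\eta f_n,\qquad\ell_{1+q+3qn}=-\eta g_n,\qquad\ell_{1+2q+3qn}=0\qquad(n\geq0).$$
For $j\not\equiv1$, let $\ell_j=\sigma_j\nu^j+\Delta_j$, where the only nonzero corrections are, for $i\geq0$,
$$\Delta_{3qi}=-(1+c)\eta^i,\qquad\Delta_{q+3qi}=(a-\nu^q)\eta^i,\qquad\Delta_{J+3qi}=-2\sigma_J\nu^J\eta^i.$$
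Thus $\ell_0=-c$, $\ell_q=a$, and the sign at lag $J$ is reversed.

Call $j$ *regular* if $j\geq1$ and $j\not\equiv1$. For regular $j$, put $s_j=\sigma_j$, except that $s_J=-\sigma_J$. Let $R=\sum_{j\text{ regular}}s_j\ell_j$. The constants $a$ and $c$ are defined by
$$a=2N(\nu^J+\nu^{J+q})+\eta\big(N(G-F)+2\tau\big),\tag{6}$$
$$\gamma c=NR+\eta(NG+\tau).\tag{7}$$
Here $R=R_0-c\eta/(1-\eta)$, where $R_0=q^2+O(q)$ is rational and does not involve $c$. Hence (7) has a unique rational solution, and
$$a=4N+O(1/q),\qquad c=(N/\gamma)q^2+O(q).$$

For $i\geq1$, the corrections are $O(\eta^{i-1}/q)$. Since $\nu^{3q}\geq4/5$, we obtain
$$\begin{aligned}&s_j\ell_j=\nu^j(1+O(1/q))&&\text{for regular }j\neq q,\\&|\ell_j|\le\nu^j&&\text{for }j\equiv1.\end{aligned}\tag{8}$$
In particular, $R=\sum_{j\text{ regular}}|\ell_j|$. By (7), the sum $S=\sum_{j\geq1}|\ell_j|$ satisfies
$$S/c=\gamma/N+O(1/q)<1.\tag{9}$$

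We now realize $-\ell_j/c$ as the Markov parameters $CA^jB$. Let $P=3qm$, which is odd. For $0\le j<P$, the sequence $i\mapsto\ell_{j+Pi}$ is a rational combination of the sequences $\beta^i$, with $\beta$ in the finite set
$$\mathcal B=\{\nu^P,\eta^m,\alpha^m\}\cup\{\alpha^{r(n)m}:n\text{ active}\}\subset(0,1)\cap\mathbb Q.$$
Hence $\ell$ satisfies the recurrence with characteristic polynomial $\chi(z)=\prod_{\beta\in\mathcal B}(z^P-\beta)$, which does not depend on $n_0$.

Let $(A,B)$ be the controllable companion pair of $\chi$. Every rational solution of this recurrence equals $CA^jB$ for a unique rational $C$, obtained by solving linear equations. We obtain a plant with
$$y[k+1]=b[k]-\frac{p[k]}c,\qquad p[k]:=\sum_{j\geq1}\ell_jb[k-j].\tag{10}$$
It is minimum phase by (9), because for $|z|\geq1$,
$$\det(zI-A_z)=\chi(z)\Big(1-\frac1c\sum_{j\geq1}\ell_jz^{-j}\Big)\neq0.$$
Since $P$ is odd, the Schur matrix $A$ has no eigenvalue in $(-\infty,0]$. Thus $(A,B)$ is the discretization of the real stable pair $A_c=T^{-1}\log A$, $B_c=(A-I)^{-1}A_cB$.

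The sequence equal to $(1-\nu^q)\nu^j$ for $q\mid j$ and to zero otherwise also satisfies the recurrence. Therefore
$$w[k]:=(1-\nu^q)\sum_{i\geq0}\nu^{qi}\,b[k-1-qi]\tag{11}$$
is a rational linear function of $x[k]$. Take it as the first state coordinate, and scale down the other coordinates so that
$$|w[k]|\le\|x[k]\|\le|w[k]|+1/q\tag{12}$$
for all inputs bounded by $N+1$. This rational change of coordinates does not depend on $n_0$.

*2) Attacks on the plant:* Every stealthy attack satisfies $|b[k]|\le N+1$. Indeed, by induction and (9),
$$|b[k]|\le\rho+(N+1)S/c=N+1+\gamma/N+O(1/q)<N+2.$$
Call $k$ an *overflow* if $|b[k]|=N+1$. By (10), the value $b[k]=N+1$ requires $p[k]\geq\gamma c$.

Let $\bar b$ be $b$ clipped to $[-N,N]$. At a given time $k$, define
$$D_j=|\ell_j|\big(N-s_j\bar b[k-j]\big)\geq0\quad(j\text{ regular}),\qquad D=\sum_{j\text{ regular}}D_j,$$
$$E=\sum_{j\geq1}\ell_j\big(b[k-j]-\bar b[k-j]\big),\qquad Q=\sum_{j\equiv1}\ell_j\bar b[k-j].$$
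Here $D$ is the loss from not matching the signs $s_j$, and $E$ is the contribution of earlier overflows. Since $p[k]=NR-D+Q+E$, equation (7) gives
$$p[k]-\gamma c=E-D+Q-\eta(NG+\tau).\tag{13}$$

**Lemma 4**: If the machine does not halt from $n_0$, then any two overflows of a stealthy attack are more than $q^2$ steps apart.

*Proof:* We show by induction over the overflows that an overflow $k$ of sign $\omega$ has three properties:

(a) None of the preceding $q^2$ times is an overflow.

(b) $b[k-j]=\omega Ns_j$ for all regular $j\le q^2$.

(c) $\sum_n\omega\,\bar b[k-1-3qn]f_n>\tau$.

Assume them for all overflows before $k$. By symmetry, let $b[k]=N+1$, so that (13) is nonnegative. Let $\mathcal O$ be the set of $j\geq1$ such that $k-j$ is an overflow.

We first claim that each $j\in\mathcal O$ has a regular partner $j'\in(j,j+J]$ with $D_{j'}=2N|\ell_{j'}|$. Let $\omega'$ be the sign of $b[k-j]$. By (b), it suffices to find $i\le J$ such that $i$ and $j+i$ are regular and $\omega's_i=-s_{j+i}$.

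If $q\mid j$ and $\omega'=1$, take $i=J$. In all other cases, (5) gives $\omega'\sum_{i=1}^q\sigma_i\sigma_{j+i}\le1$. Then $\omega'\sigma_i=-\sigma_{j+i}$ for at least $(q-1)/2\geq7$ indices $i\in[1,q]$. At most three of them have $i=1$, $j+i\equiv1$, or $j+i=J$, and any other one proves the claim.

By (a), the partners are distinct. By (8), $a>1$, and $\nu^J=1-O(1/q)$, we have
$$|\ell_j|\le\tfrac23D_{j'}\qquad\text{for }j\in\mathcal O\setminus\{q\}.\tag{14}$$

*Case 1: $b[k-q]\ne N+1$.* The term $j=q$ of $E$ is nonpositive, so $E\le\frac23D$. Also $D>0$, since $b$ vanishes at negative times. From (13),
$$0<D/3\le Q-\eta(NG+\tau)=O(\eta).\tag{15}$$
A nonzero $D_j$ with $j\le q^2+J$ is at least $1/4$, because $\nu^{q^2+J}\to1/e$. Hence all these $D_j$ vanish. The claim now gives (a), and (b) follows. Property (c) follows from (15) and
$$Q\le\eta\sum_n\bar b[k-1-3qn]f_n+\eta NG.$$

*Case 2: $b[k-q]=N+1$.* Put $\xi_n=\bar b[k-q-1-3qn]$. Property (c) at time $k-q$ gives $\sum_n\xi_nf_n>\tau$. Property (b) at that time, with lags $2$ and $J$, gives
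$$b[k-J]=Ns_2=-Ns_J,\qquad b[k-J-q]=Ns_J=-Ns_{J+q}.$$
Therefore $D=2N(\nu^J+\nu^{J+q})+D'$, where $D'>0$ is the sum over the other regular lags.

By (a), all elements of $\mathcal O$ other than $q$ exceed $q+q^2$. Their partners are thus counted in $D'$, and $E\le a+\frac23D'$. Moreover, $Q\le\eta NF-\eta\sum_n\xi_ng_n$. Substituting these bounds and (6) into (13) yields
$$0\le-D'/3+\eta\Big(\tau-\sum_n\xi_ng_n\Big).$$
So $\xi$ satisfies (3), contrary to Lemma 1. Case 2 cannot occur, and the induction is complete. ∎

**Lemma 5**: If the machine halts from $n_0$, there are a stealthy attack and a time $k_0$ such that $b[k_0+qi]=N+1$ for all $i\geq0$.

*Proof:* Take $\xi$ satisfying (3), and define $b^*[t]$ for $t\in\mathbb Z$ as follows. For $t\not\equiv-1$, let $b^*[t]=N\sigma_{-t}$, except that
$$b^*[-J]=-N\sigma_J,\qquad b^*[qi]=N+1\quad(i\geq0).$$
For $t\equiv-1$, let
$$b^*[q-1-3qn]=N,\qquad b^*[-1-3qn]=\xi_n,\qquad b^*[-q-1-3qn]=-N\qquad(n\geq0),$$
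and let $b^*[qi-1]=0$ for $i\geq2$. The attack is $b[k]=b^*[k-k_0]$ for $k\geq0$, with $k_0$ chosen below. Write $t=k-k_0$.

We first check the times that are not overflows. We have $\ell_jb^*[t-j]=N\nu^j\sigma_j\sigma_{j-t}$ unless $j$ or $j-t$ is congruent to $0$, $1$, or $2$. The sum of $|\ell_j|+\nu^j$ over $j\geq1$ in these residue classes is $O(q)$. Hence
$$p[k]=N\sum_{j=1}^k\nu^j\sigma_j\sigma_{j-t}+O(q).\tag{16}$$

Suppose that $q\nmid t$. By (5) and $\sum_{j=1}^q(1-\nu^j)\le1$, the full period starting at lag $qi+1$ contributes at most $2\nu^{qi}$ in modulus to the sum in (16). An incomplete period contributes at most $q$. Thus $p[k]=O(q)$, and $|y[k+1]|\le N+O(1/q)<\rho$.

If $q\mid t$ and $t<0$, then $b[k]=N$ and the sum in (16) is nonnegative. Also $p[k]\le NS<Nc$. Hence $0<y[k+1]\le N+O(1/q)<\rho$.

It remains to check $t=qi$ with $i\geq0$. Since $p[k]<(N+1)c$, we only need $p[k]\geq\gamma c$. Evaluate (13) for the two-sided sequence $b^*$.

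- For $i=0$, we have $D=E=0$, and (13) equals $\eta(\sum_n\xi_nf_n-\tau)>0$.
- For $i=1$, we have $D=2N(\nu^J+\nu^{J+q})$ and $E=a$. Then (13) equals $\eta(\tau-\sum_n\xi_ng_n)>0$.
- For $i\geq2$, we have $D=2N(|\ell_J|+|\ell_{J+qi}|)\le4N+O(1/q)$ and $E\geq a+\nu^{2q}$. Then (13) is at least $1-O(1/q)$.

These values have a positive lower bound independent of $i$. Starting the attack at time zero changes each of them by at most $(N+1)\sum_{j>k_0}|\ell_j|$. A sufficiently large $k_0$ therefore gives a stealthy attack. ∎

*Proof of Theorem 2:* If the machine halts, the attack of Lemma 5 gives $w[k_0+1+qi]\to N+1$ as $i\to\infty$. Hence $\Gamma\geq N+1$. Otherwise Lemma 4, (11), and (12) give
$$\Gamma\le N+\frac{1-\nu^q}{1-\nu^{q^2}}+\frac1q=N+O(1/q),$$
which is at most $N+\delta$ for large $q$.

Given $1\le\kappa<1+1/N$, choose a rational $\delta>0$ with $\kappa(N+\delta)<N+1$. An estimate $\hat\Gamma$ within the factor $\kappa$ exceeds $N+\delta$ exactly when the machine halts. No algorithm can therefore produce it. ∎

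Over all $\rho>1$, the infimum of the attainable factors is thus exactly two. We remark that the plants in Theorem 2 have high order and are tuned exactly to the threshold. Some tuning is unavoidable: by Lemma 3, any accuracy is attainable if an arbitrarily small change in $\epsilon$ is also accepted.

### C. Diverging attacks on plants with two channels

With a second channel, the gap in Theorem 2 becomes infinite. In this subsection both inputs are integers, and stealthiness means that both outputs stay in $[-\epsilon,\epsilon]$.

**Theorem 3**: Let $d=1$ and $\epsilon=3/2$. Consider stable, controllable sampled-data plants with rational $(A,B,C)$, two inputs, two outputs, and invertible $CB$, whose only invariant zero outside the open unit disc is a simple zero at $2$. It is undecidable whether such a plant admits a quantized $\epsilon$-stealthy attack with $\|x[k]\|\to\infty$. This holds even for one fixed pair $(A,B)$.

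*Proof:* Take the plant of Theorem 2 with $\rho=3/2$ and $\delta=1/4$, with input $b_1$ and output $y_1$. Stealthiness implies $|b_1|\le2$ and hence $|w|\le2$.

Add a subsystem with input $b_2$, state $x_2$, and a minimal rational realization $(A_2,B_2,C_2)$ of
$$\frac{2(z-2)}{(z-1/10)^2}.$$
As before, it is the discretization of a stable system. Let the second output be $y_2=C_2x_2-w/3$. The plant is block triangular, so it has the stated zeros and invertible $CB$.

If the machine does not halt, then $|w|\le5/4$. A first nonzero value $b_2[k]$ would give $|y_2[k+1]|\geq2-5/12>3/2$. Thus $b_2\equiv0$, and the state norm never exceeds $5/4$.

If the machine halts, let $b_1$ be the attack of Lemma 5, and choose $k_1$ with $w[k_1+1]\geq3/2$. Let $b_2[k]=2^{k-k_1}$ for $k\geq k_1$, and zero before. Then
$$C_2x_2[k_1+1+j]=2(j+1)10^{-j}\qquad(j\geq0).$$
Hence $4/3\le y_2[k_1+1]\le3/2$, while $|y_2|\le2/5+2/3$ at all other times. The attack is stealthy, and $x_2[k]=2^{k-k_1}(2I-A_2)^{-1}B_2+o(1)$ diverges. ∎

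Each of these plants admits a diverging real-valued stealthy attack, obtained by taking $b_1=0$ and scaling down $b_2$. What cannot be decided is whether quantization removes this vulnerability.

## V. Numerical example

The factor $1+1/N$ already appears in a second-order plant. Let $T=d=1$ and $A_c=-\operatorname{diag}(\ln2,\ln4)$, with $B_c$ and $C$ chosen so that
$$A=\begin{bmatrix}1/2&0\\0&1/4\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}-1&2\end{bmatrix}.$$
The only zero is $3/4$, and
$$y[k+1]=b[k]-\sum_{j\geq1}(2^{-j}-2\cdot4^{-j})\,b[k-j].$$
The weights are nonnegative and sum to $1/3$. If the past inputs are bounded by an integer $h\geq1$, the sum has modulus less than $h/3$, and it approaches $h/3$ when the input is held at $h$. The attacker can therefore climb from level $h$ to level $h+1$ exactly when $\epsilon>1+2h/3$. If $h$ is the highest reachable level, the damage is $2\sqrt{13}\,h/3$.

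| Threshold $\epsilon$ | Highest level | Damage $\Gamma$ |
|---|---|---|
| $(1,5/3]$ | 1 | 2.40 |
| $(5/3,7/3]$ | 2 | 4.81 |
| $(7/3,3]$ | 3 | 7.21 |

The real-valued damage is $\sqrt{13}\,\epsilon$, which is continuous in $\epsilon$. The quantized damage jumps by the factor $2$ at $\epsilon=5/3$ and by $3/2$ at $\epsilon=7/3$. By (4), these are the largest jumps possible at these thresholds. Theorem 2 shows that in general one cannot decide on which side of such a jump a plant lies.

## VI. Conclusion

We have determined how accurately the damage of quantized stealthy attacks can be computed for stable, minimum phase SISO plants with rational data. When $\rho=\epsilon/(|CB|d)$ exceeds one and is not an integer, the limiting factor is $1+1/\lfloor\rho\rfloor$. With two inputs and two outputs, the existence of a diverging stealthy attack is undecidable.

We have not determined whether the limiting factor itself is attained. For integer $\rho\geq2$, Theorem 1 gives every factor above $\rho/(\rho-1)$, but we have not shown this to be optimal. The case $\rho=1$ and the case of plants of low order also remain open.
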